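\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FIX}{\mathrm{FIX}}
\newcommand{\lpoa}{\mathrm{LPoA}}
\newcommand{\lpos}{\mathrm{LPoS}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Position mechanisms with budget constraints: \\ the deterministic frontier and the power of randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When advertisers have private budgets, the standard position auctions have liquid price of anarchy and stability exactly $2$. We determine what arbitrary position mechanisms can achieve in the full information setting, for players with positive values and budgets. For deterministic mechanisms that assign all positions, finite bounds $A$ and $S\le A$ on the pure liquid price of anarchy and stability can be attained together if and only if $1/A+1/S\le 1$.

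Our main result is that randomization removes almost all of this loss. For every $\eps>0$ and $n\ge3$ players, we give a sealed-bid mechanism with liquid price of anarchy at most $1+\eps$, even for coarse correlated equilibria. It asks the players to forecast each other's reports, and it may leave positions empty. It knows nothing about values or budgets, pays no subsidies, and never charges a truthful player more than her value or her budget. With independent private types, the same mechanism has liquid price of anarchy at most $2+\eps$ for Bayesian coarse correlated equilibria. The full information bound extends to combinatorial auctions with arbitrary valuations. For correlated equilibria under full information, we obtain $1+\eps$ for every $n\ge 2$ while assigning all positions.
\end{abstract}

\section{Introduction}
Search engines sell advertising positions of different click-through rates by auction. When the advertisers can afford any payment, the efficiency of these auctions is well understood. Edelman {\em et al.}~\cite{EOS07} and Varian~\cite{V07} showed that the generalized second price auction (GSP) has efficient equilibria, and Caragiannis {\em et al.}~\cite{CKK15} bounded its price of anarchy. D\"utting {\em et al.}~\cite{DFP14} studied the expressive generalized first price auction (EGFP), which collects a separate bid for each position.

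With budgets, the usual benchmark is the {\em liquid welfare} of Dobzinski and Paes Leme~\cite{DPL14} and Syrgkanis and Tardos~\cite{ST13}, in which the value of a player counts only up to her budget. A factor of $2$ recurs in this literature. Caragiannis and Voudouris~\cite{CV17} proved that it is the liquid price of anarchy of the Kelly mechanism, and gave a lower bound of $2-1/n$ for deterministic mechanisms that divide a resource among $n$ users. The same factor is tight for pure equilibria of simultaneous item auctions~\cite{AFGR17,V20}. Recently, Kroll {\em et al.}~\cite{KST26} studied the coarse correlated equilibria of simple auctions with budgets, position auctions among them.

Our starting point is the paper of Voudouris~\cite{V18}, who proved that the pure liquid price of anarchy and stability are exactly $2$ for EGFP and, when overbidding is ruled out, for GSP and the Vickrey--Clarke--Groves mechanism. He asked for bounds that cover {\em all} position mechanisms, and in particular whether any of them has liquid price of anarchy below $2$, even with two players. He also asked about coarse correlated and Bayes--Nash equilibria, and whether public budgets help.

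In Section~\ref{sec:det} we settle the question for deterministic mechanisms that assign every position. Their liquid price of anarchy and stability satisfy $1/\lpoa+1/\lpos\le1$, even if the budgets are public. Every point of this frontier is attained by a version of EGFP in which each player gives a discount coupon to another one. The question of such a frontier was raised for scheduling by Filos-Ratsikas {\em et al.}~\cite{FGL22}, and a related trade-off appears for approximately stable matchings~\cite{ADN13}.

In Section~\ref{sec:rand} we show that randomization changes the answer from $2$ to $1+\eps$. Our main result, Theorem~\ref{thm:main}, gives a prior-free mechanism for $n\ge3$ players, which may leave positions empty. Under full information, each of its coarse correlated equilibria has liquid welfare, and even revenue, at least $1-\eps$ times the optimal liquid welfare. Under any product prior with finite means, its liquid price of anarchy for Bayesian coarse correlated equilibria is at most $2+O(\eps)$. The full information result also holds for combinatorial auctions with arbitrary valuations. Theorem~\ref{thm:two} gives $1+O(\eps)$ under full information without ever leaving a position empty, for correlated equilibria when $n\ge2$ and for coarse correlated equilibria when $n\ge5$. We close with limitations and open problems in Section~\ref{sec:open}.

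Our randomized mechanisms build on implementation theory. Escaping an impossibility by a lottery of small probability is the idea of virtual implementation~\cite{AS91,AM92}. In particular, Abreu and Matsushima~\cite{AM92} elicit each player's type by a rare test and check the statements of the others against it. Informed players have also been used to extract revenue~\cite{CHM10} and to reveal a prior~\cite{CR05}. The closest result for learning players is due to Banerjee {\em et al.}~\cite{BCS25}, who implement monotone rules on finitely many states in correlated equilibrium, using fines that exceed every gain from the allocation.

These arguments do not apply here, for two reasons. First, budgets are unknown and may be arbitrarily small compared with values, so there is no fine that the mechanism knows it can collect. Second, a coarse correlated equilibrium can use strictly dominated bids, so lies cannot be eliminated one after another: a player may recoup the cost of her own lies by correctly forecasting those of the others. Our main technical step, Lemma~\ref{lem:test}, is a test that stays within the reported budgets and rules this out by a single inequality summed over all players.

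\section{Preliminaries}\label{sec:prelim}
There are $n\ge2$ players and $n$ positions, with click-through rates (CTRs) $\alpha_1\ge\dots\ge\alpha_n>0$. The {\em type} $\theta_i=(v_i,c_i)$ of player $i$ consists of a value per click $v_i>0$ and a budget $c_i>0$. If she gets position $j$ and pays $p$, her utility is $\alpha_jv_i-p$ when $p\le c_i$, and $-\infty$ otherwise. Her {\em liquid value} for position $j$ is
$$\ell_i(j)=\min\{\alpha_jv_i,c_i\},$$
and $\ell_i$ is her {\em liquid vector}. An {\em assignment} $\sigma$ gives a distinct position $\sigma_i$ to each player $i$. Player indices are taken modulo $n$.

\subsection*{Mechanisms}
Given the CTRs, a mechanism specifies an arbitrary set of bids for each player, and maps each bid profile $\bb$ to an allocation of positions and non-negative payments. The map may be randomized, and $u_i(\bb)$ denotes expected utility. Budgets are hard: exceeding one with positive probability gives utility $-\infty$. A mechanism is {\em exhaustive} if it always gives every player a position, as those in~\cite{V18} do. A player without a position has value zero. The bids available to a player do not depend on her value; in particular, we make no assumption against overbidding. All maps are assumed to be measurable.

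A mechanism whose bids are types is {\em truthful} if reporting her own type maximizes the utility of each player whatever the others report, and nobody is ever charged more than her reported liquid value for what she receives.

\subsection*{The game}
Under {\em full information} the types are fixed, but unknown to the mechanism. A distribution over bid profiles is a {\em coarse correlated equilibrium} (CCE) if no player gains by switching to a fixed bid. It is a {\em correlated equilibrium} if no player gains by replacing her bid with a function of it. Pure and mixed Nash equilibria are correlated equilibria, and correlated equilibria are CCE.

Under {\em incomplete information} the types are independent random variables, and the distribution $\mu_i$ of $\ell_i$ has finite mean. The mechanism does not know the prior. In a {\em Bayesian CCE}~\cite{HST15}, the bid of each player $i$ is a function of $\theta_i$ and of a shared random variable $\omega$ that is independent of the types, and
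$$\E[u_i(\bb)\mid\theta_i]\ge\E[u_i(y,\bb_{-i})\mid\theta_i]$$
for almost every $\theta_i$ and every bid $y$. This includes Bayes--Nash equilibria. When the types are deterministic, it is the definition of a CCE.

\subsection*{Liquid welfare, price of anarchy and price of stability}
The liquid welfare of an assignment is $\sum_i\ell_i(\sigma_i)$. For a random outcome, $\LW$ is the expectation of this sum, so values are capped before averaging, as in~\cite{AFGR17}. We write
$$\OPT=\E\Big[\max_\sigma\sum_i\ell_i(\sigma_i)\Big]\qquad\text{and}\qquad\FIX=\max_\sigma\E\Big[\sum_i\ell_i(\sigma_i)\Big].$$
Under full information $\FIX=\OPT$.

For a class of equilibria, the liquid price of anarchy of a game is the supremum of $\OPT/\LW$ over the class, and the liquid price of stability is the infimum. Both are infinite if the class is empty. For a mechanism we take suprema over all CTRs and types (or priors). The symbols $\lpoa$ and $\lpos$ refer to pure Nash equilibria under full information.

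\section{Bounds for deterministic mechanisms}\label{sec:det}
We start with the lower bound. As in~\cite{CV17}, the proof uses two games that share their equilibria but have different optimal assignments.

\begin{theorem}\label{thm:lower}
For every $n\ge2$, every deterministic mechanism has $\lpoa\ge2$. If it is exhaustive, then
$$\frac1{\lpoa}+\frac1{\lpos}\le1.$$
Both statements hold even if the mechanism knows the budgets.
\end{theorem}

\begin{proof}
Let $C>0$ and $\delta\in(0,1/2)$. The CTRs are $(1,\delta,\dots,\delta)$, the first two budgets are $c_1=C$ and $c_2=1$, and $v_i=c_i=\delta$ for $i\ge3$. We may assume that $\lpoa$ is finite, so every game has a pure equilibrium.

\paragraph{Exhaustive mechanisms.} Let $(v_1,v_2)=(C/\delta,2)$ in game $\mathcal G$, and $(v_1,v_2)=(2C,1/\delta)$ in game $\mathcal G'$. In both games $(1-\delta)v_i>c_i$ for $i=1,2$. These players therefore prefer the top position at any affordable price to every other position, and otherwise prefer to pay less. Hence the two games have the same pure equilibria.

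Both games have $\OPT\ge C+1$: put player $2$ on top in $\mathcal G$, and player $1$ in $\mathcal G'$. If some equilibrium puts player $2$ on top, we evaluate it in $\mathcal G'$. If none does, we evaluate all equilibria in $\mathcal G$. This gives
$$\lpoa\ge\frac{C+1}{1+(2C+n)\delta}\qquad\text{or}\qquad\lpos\ge\frac{C+1}{C+n\delta}.$$
For $C>\lpoa-1$ the first alternative fails when $\delta$ is small, so $1/\lpos\le 1-1/(C+1)$. Now let $C$ decrease to $\lpoa-1$.

\paragraph{Arbitrary mechanisms.} Take $C=1$ and $v_1=v_2=2$, and fix an equilibrium. If neither of the first two players is on top, then $\LW\le(n+2)\delta$ while $\OPT\ge1$. Otherwise, raise the value of the top player to $1/\delta$. No deviation gives her more clicks, so the bids remain an equilibrium. Now $\LW\le1+n\delta$ and $\OPT\ge2$. Letting $\delta\to0$ completes the proof.
\end{proof}

The upper bound needs two lemmas. The first isolates an argument from~\cite{V18}.

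\begin{lemma}\label{lem:cap}
Suppose that player $i$ has position $k$ and utility $u_i\le\alpha_kv_i$. Let $j$ be a position and let $t\ge0$. If $t>c_i$ or $u_i\ge\alpha_jv_i-t$, then $\ell_i(j)\le\ell_i(k)+t$.
\end{lemma}

\begin{proof}
If $t>c_i$ or $\ell_i(k)=c_i$, the right-hand side is at least $c_i$. Otherwise $\ell_i(k)=\alpha_kv_i\ge u_i\ge\ell_i(j)-t$.
\end{proof}

The second concerns the {\em ascending procedure}, which is deferred acceptance with discrete prices~\cite{CK81}; see~\cite{AMPP09,ABHLT10} for related position auctions. Fix an increment $\delta>0$ and factors $\gamma_{ij}\in(0,1]$. Player $i$ lists all pairs $(j,w)$ with $w\in\{0,\delta,2\delta,\dots\}$ and $\gamma_{ij}w\le\ell_i(j)$. She sorts them by decreasing $\alpha_jv_i-\gamma_{ij}w$, breaking ties in favor of smaller $j$. As long as some player holds no position, such a player proposes the next pair on her list. Each position keeps the proposal with the largest $w$ so far, breaking ties in favor of the smaller player index.

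\begin{lemma}\label{lem:asc}
The procedure ends with an assignment $\sigma$ and bids $w_1,\dots,w_n$ such that $w_n=0$ and $\gamma_{i\sigma_i}w_{\sigma_i}\le\ell_i(\sigma_i)$ for all $i$. With $u_i=\alpha_{\sigma_i}v_i-\gamma_{i\sigma_i}w_{\sigma_i}$, all $i$ and $j$ satisfy
\begin{equation}\label{eq:stable}
\gamma_{ij}(w_j+\delta)>c_i\qquad\text{or}\qquad u_i\ge\alpha_jv_i-\gamma_{ij}(w_j+\delta).
\end{equation}
If all factors equal $1$, then running the procedure on reported types and charging $w_j$ for position $j$ is truthful, and $2\,\LW\ge\OPT-n\delta$ with respect to the reported types.
\end{lemma}

\begin{proof}
The first proposal of a player to position $n$ has bid $0$, and she makes it only after all other positions have rejected her. A position that has received a proposal stays occupied. So the procedure ends exactly when position $n$ first receives a proposal, and no list runs out before that.

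Let $t=\gamma_{ij}(w_j+\delta)$. If $t\le\ell_i(j)$, then $(j,w_j+\delta)$ is on the list of $i$ and she never proposed it, so $u_i\ge\alpha_jv_i-t$. Otherwise $t>c_i$ or $\alpha_jv_i-t<0\le u_i$. This proves (\ref{eq:stable}).

Now let all factors be $1$. In a finite market with strict preferences in which every participant signs at most one contract, no proposer in deferred acceptance can obtain a contract that she ranks higher by misreporting her list~\cite[Theorem 11]{HM05}. Pairs missing from her true list give her negative utility, so the mechanism is truthful. For an optimal assignment $o$, Lemma~\ref{lem:cap} gives $\ell_i(o_i)\le\ell_i(\sigma_i)+w_{o_i}+\delta$. Sum over $i$ and use $\sum_jw_j\le\LW$.
\end{proof}

We now define {\em EGFP with coupons}, for a parameter $\gamma\in(0,1]$. Each player $i$ submits a non-negative bid for every position. She also names one position, for which player $i+1$ receives a coupon, and an assignment, which is used only for breaking ties. The positions are sold from top to bottom, each to the highest bidder among the remaining players. The winner pays her bid, multiplied by $\gamma$ if she holds a coupon for that position.

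Ties for the highest bid are resolved as follows. If all players named the same assignment, and it gives the position to one of the tied players, then she wins. Otherwise the tied player of smallest index wins and her payment is doubled.

\begin{theorem}\label{thm:coupon}
For every $n\ge2$ and $\gamma\in(0,1]$, EGFP with coupons always has a pure equilibrium, and
$$\lpoa=1+1/\gamma,\qquad\lpos=1+\gamma.$$
Consequently, for $1\le S\le A<\infty$, a deterministic exhaustive mechanism with $\lpoa\le A$ and $\lpos\le S$ exists if and only if $1/A+1/S\le1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, it suffices to prove the two upper bounds; the last statement then follows with $\gamma=1/(A-1)$. Let $o$ be an optimal assignment. Put $\gamma_{ij}=\gamma$ if $i$ holds a coupon for $j$, and $\gamma_{ij}=1$ otherwise. Player $i$ cannot change her own factors.

\paragraph{Welfare.} Consider an equilibrium with assignment $\sigma$ and winning bids $w_j$. Bidding zero everywhere costs nothing, so each player $i$ pays at most $\ell_i(\sigma_i)$. We claim that
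$$\ell_i(j)\le\ell_i(\sigma_i)+\gamma_{ij}w_j\qquad\text{for all } i,j.$$
This is clear if $j\ge\sigma_i$. If $j<\sigma_i$, player $i$ can raise only her bid for $j$, to $w_j+\eta$ with $\eta>0$. The higher positions are sold as before, and she wins $j$ without a tie. The claim follows from Lemma~\ref{lem:cap} as $\eta\to0$. Therefore
\begin{equation}\label{eq:coupon}
\OPT\le\LW+\sum_{i:\,o_i\ne\sigma_i}\gamma_{io_i}w_{o_i}.
\end{equation}
The winner of $j$ pays at least $\gamma w_j$, so the sum is at most $\LW/\gamma$. Thus $\OPT\le(1+1/\gamma)\LW$ at every equilibrium.

Suppose in addition that each player $i$ holds a coupon for $o_i$. In each term of the sum in (\ref{eq:coupon}) we then have $\gamma_{io_i}=\gamma$, while the winner of $o_i$ has no coupon for it and pays at least $w_{o_i}$. Hence $\OPT\le(1+\gamma)\LW$. It remains to find an equilibrium with these coupons.

\paragraph{Existence.} Apply Lemma~\ref{lem:asc} with the corresponding factors, and let $\delta\to0$. The bids are bounded, so along a subsequence the assignment $\sigma$ is constant and the bids converge to a vector $w$ with $w_n=0$. In the limit each player can afford her position, and (\ref{eq:stable}) gives
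\begin{equation}\label{eq:limit}
\gamma_{ij}w_j<c_i\quad\Longrightarrow\quad\alpha_{\sigma_i}v_i-\gamma_{i\sigma_i}w_{\sigma_i}\ge\alpha_jv_i-\gamma_{ij}w_j.
\end{equation}
Let every player $i$ bid $w$, name $\sigma$, and give a coupon for $o_{i+1}$. The outcome is $\sigma$, and no payment is doubled.

Suppose that $i$ deviates, gets position $j$, and pays $t\le c_i$. If $j<n$, another remaining player bids $w_j$, and if $j=n$, then $w_j=0$. So $t\ge\gamma_{ij}w_j$. If $\gamma_{ij}w_j<c_i$, she gains nothing by (\ref{eq:limit}). Otherwise $t=\gamma_{ij}w_j=c_i>0$. Then she has won a tie without paying double, which forces $j=\sigma_i$, and again she gains nothing.
\end{proof}

\section{Bounds for randomized mechanisms}\label{sec:rand}
Most of this section does not use the structure of positions, so we work with a general {\em allocation problem}. There is a finite set $X$ of $m$ bundles, and an allocation gives each player one bundle or nothing. We assume that giving any one bundle to any one player is feasible, and that a feasible allocation stays feasible when a player's bundle is taken away. A type consists of a valuation $v_i:X\to\R_{\ge0}$ and a budget $c_i$, and we assume that the liquid vector $\ell_i(a)=\min\{v_i(a),c_i\}$ is not identically zero. The definitions of Section~\ref{sec:prelim} carry over. Position auctions are the case $X=[n]$ and $v_i(j)=\alpha_jv_i$. Combinatorial auctions are another case.

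\subsection*{The test}
Each player $i$ reports a type, whose liquid vector we denote by $r_i$. She also submits a {\em forecast} $z_i=(z_{i1},\dots,z_{in})$, where each $z_{ij}$ is a distribution on $\R^X_{\ge0}$ with finite mean. Her {\em truthful bid} consists of her type and the forecast $\mu=(\mu_1,\dots,\mu_n)$. Under full information this forecast simply lists the liquid vectors.

We measure forecast errors by a kernel score~\cite{GR07}. For $x,y\in\R^X_{\ge0}$, let
$$\tau(x)=\frac1{\sqrt m}\Big(\frac1{1+x(a)}\Big)_{a\in X},\qquad D(x,y)=|\tau(x)-\tau(y)|^2\le1,$$
where $|\cdot|$ is the Euclidean norm. Let $\phi(x)$ be the function $\xi\mapsto\exp(\sqrt{-1}\,\langle\xi,\tau(x)\rangle)$. We regard it as an element of the real Hilbert space of complex functions that are square-integrable for the standard Gaussian measure on $\R^X$. Then
\begin{equation}\label{eq:phi}
\|\phi(x)\|=1,\qquad\|\phi(x)-\phi(y)\|^2=2-2e^{-D(x,y)/2}\le D(x,y).
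\end{equation}
For a distribution $\nu$, the mean $\E_{x\sim\nu}\phi(x)$ is the characteristic function of $\tau(x)$, and so it determines $\nu$. Inside norms and inner products we identify $\nu$ with this mean, which has norm at most $1$.

The {\em score} of player $i$ is $S_i=\frac1{n-1}\sum_{j\ne i}s_{ij}$, where
$$s_{ij}=\|z_{ij}-\phi(r_j)\|^2-\|z_{jj}-\phi(r_j)\|^2+\tfrac18\|z_{ii}-z_{ji}\|^2.$$
Lower scores are better. We have $|s_{ij}|\le5$, and $S_i$ does not depend on $r_i$. As in competitive scoring rules~\cite{KG04}, we subtract the error of another player. This makes the score vanish when all forecasts agree, even if $r_j$ is random.

Let $\kappa=1/40000$. The {\em test} chooses a player $i$ and a bundle $a$ uniformly at random, and draws a price $P\ge0$ with density $f(p)=2/(1+p)^3$. The other players get nothing and pay nothing. For player $i$ there are three cases.
\begin{itemize}
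\item If $P>r_i(a)$, she gets nothing and pays nothing.
\item If $r_i(a)/2<P\le r_i(a)$, she gets $a$ and pays $P$.
\item If $P\le r_i(a)/2$, she gets $a$ and pays $(1+\kappa S_i)P$.
\end{itemize}
This is the random-price procedure of Becker {\em et al.}~\cite{BDM64}, except that the score adjusts the low prices. The payment always lies in $[0,r_i(a)]$.

Let $T_i$ be the expected utility of player $i$ when she is tested, as a function of her type and the bids. Let $T_i^*\ge0$ and $S_i^*$ be the values of $T_i$ and $S_i$ when her bid is replaced by her truthful bid.

\begin{lemma}\label{lem:test}
Let $n\ge2$, and let the types be independent.
\begin{enumerate}
\item[(a)] If the other players bid truthfully, the truthful bid maximizes $\E[T_i\mid\theta_i]$.
\item[(b)] Let the bid of each player $i$ be a function of $(\theta_i,\omega)$, with $\omega$ independent of the types. If $\E[T_i^*-T_i\mid\theta_i]\le0$ almost surely for every $i$, then almost surely $r_i=\ell_i$ and $z_i=\mu$ for every $i$.
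\end{enumerate}
\end{lemma}

\begin{proof}
Write $D_i=D(\ell_i,r_i)$ and $y_{ij}=\|z_{ij}-\mu_j\|$, including for $j=i$.

\paragraph{The cost of a false report.} If $r_i(a)>c_i$ for some $a$, the second case of the test exceeds the budget with positive probability, and $T_i=-\infty$. In both parts we may therefore assume that $r_i(a)\le c_i$ for all $a$. Since $\int_0^xpf(p)\,dp=x^2/(1+x)^2$, we have
$$T_i=\frac1m\sum_a\int_0^{r_i(a)}(v_i(a)-p)f(p)\,dp-\kappa\,h(r_i)^2S_i,\qquad h(x)=\bigg(\frac1m\sum_a\Big(\frac{x(a)}{2+x(a)}\Big)^2\bigg)^{1/2}.$$
Fix $a$ and put $r=r_i(a)$ and $\ell=\ell_i(a)$. We have $v_i(a)\ge\ell$, with equality if $r>\ell$, because then $\ell<c_i$. Hence
$$\int_r^\ell(v_i(a)-p)f(p)\,dp\ge\int_r^\ell(\ell-p)f(p)\,dp=\frac{(\ell-r)^2}{(1+\ell)(1+r)^2}\ge\Big(\frac1{1+\ell}-\frac1{1+r}\Big)^2.$$
Let $h_i=h(\ell_i)$. This number depends only on $\theta_i$ and lies in $(0,1]$. We have shown that
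\begin{equation}\label{eq:gain}
T_i^*-T_i\ge D_i+\kappa\,h(r_i)^2S_i-\kappa\,h_i^2S_i^*.
\end{equation}
If the others bid truthfully, then $S_i^*=0$, and any fixed bid of $i$ has $\E[s_{ij}]=y_{ij}^2+y_{ii}^2/8\ge0$. This proves (a).

\paragraph{The gain from changing the stake.} A false report changes the weight $h(r_i)^2$ of the score. Since $\big|\frac x{2+x}-\frac y{2+y}\big|\le2\big|\frac1{1+x}-\frac1{1+y}\big|$ for $x,y\ge0$, we have $|h(r_i)-h_i|\le2\sqrt{D_i}$, and so
$$|h(r_i)^2-h_i^2|\le4h_i\sqrt{D_i}+4D_i.$$
Put $Q_{ij}=y_{ij}^2+y_{ji}^2+y_{ii}^2+y_{jj}^2$. Every norm in the definition of $s_{ij}$ is at most $2$, so
$$|s_{ij}|\le4\|z_{ij}-z_{jj}\|+\tfrac14\|z_{ii}-z_{ji}\|\le4(y_{ij}+y_{jj}+y_{ii}+y_{ji})\le8\sqrt{Q_{ij}}.$$
Using also $|s_{ij}|\le5$ and the AM--GM inequality, we get
$$|h(r_i)^2-h_i^2|\,|s_{ij}|\le32h_i\sqrt{Q_{ij}D_i}+20D_i\le\frac{h_i^2Q_{ij}}{64}+16404\,D_i.$$
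As $16404\,\kappa<1/2$, inequality (\ref{eq:gain}) gives
\begin{equation}\label{eq:gain2}
T_i^*-T_i\ge\frac{D_i}2+\frac{\kappa h_i^2}{n-1}\sum_{j\ne i}\Big(s_{ij}-s_{ij}^*-\frac{Q_{ij}}{64}\Big),
\end{equation}
where $s_{ij}^*$ is $s_{ij}$ with $z_i$ replaced by $\mu$.

\paragraph{The gain from a false forecast.} For $j\ne i$, expanding the squares gives
$$s_{ij}-s_{ij}^*=y_{ij}^2-2\langle z_{ij}-\mu_j,\phi(r_j)-\mu_j\rangle+\tfrac18\big(\|z_{ii}-z_{ji}\|^2-y_{ji}^2\big).$$
Given $(\theta_i,\omega)$, the forecast $z_{ij}$ is fixed and $\phi(\ell_j)$ has mean $\mu_j$. In expectation given $\theta_i$, we may therefore replace $\phi(r_j)-\mu_j$ by $\phi(r_j)-\phi(\ell_j)$. By (\ref{eq:phi}), twice the resulting inner product is at most $2y_{ij}\sqrt{D_j}\le y_{ij}^2/2+2D_j$. Moreover, $\|z_{ii}-z_{ji}\|^2\ge y_{ii}^2/2-y_{ji}^2$. Thus
\begin{equation}\label{eq:forecast}
\E[s_{ij}-s_{ij}^*\mid\theta_i]\ge\E\Big[\frac{y_{ij}^2}2-\frac{y_{ji}^2}4+\frac{y_{ii}^2}{16}-2D_j\ \Big|\ \theta_i\Big].
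\end{equation}

\paragraph{Summing over the players.} Let $\bar D$ and $Y_0$ be the averages over $i$ of $\E[D_i]$ and $\E[y_{ii}^2]$. Let $Y_1$ be the average of $\E[y_{ij}^2]$ over ordered pairs $i\ne j$. All three are finite, and the average of $\E[Q_{ij}]$ is $2Y_0+2Y_1$.

Take the expectation of (\ref{eq:gain2}) given $\theta_i$, and apply the hypothesis and (\ref{eq:forecast}). Divide by $\kappa h_i^2$, and use $h_i\le1$ in the first term. Averaging over $\theta_i$ and over $i$, we obtain
\begin{equation}\label{eq:final}
\Big(\frac1{2\kappa}-2\Big)\bar D+\frac7{32}Y_1+\frac1{32}Y_0\le0.
\end{equation}
Hence $\bar D=Y_0=Y_1=0$, which proves (b).
\end{proof}

\subsection*{Three or more players}
The incentives in the test are small, so a player's forecast must have no other effect on her utility. We ensure this by a consensus rule that is impartial in the sense of de Clippel {\em et al.}~\cite{CMT08}.

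Let $n\ge3$ and $\eps\in(0,1)$, and suppose that we are given a truthful mechanism $F_\nu$ for every possible forecast $\nu$. The mechanism $M(F,\eps)$ runs the test with probability $\eps$, and otherwise runs the following {\em main stage}. Call player $i$ {\em served} if all players other than $i$ submitted the same forecast $\nu$. As $n\ge3$, this forecast is the same for all served players. The served players receive the bundles and make the payments that $F_\nu$ prescribes for the $n$ reported types. The others get nothing and pay nothing.

\begin{theorem}\label{thm:reduction}
For every allocation problem with $n\ge3$ players and every product prior, truthful bidding is a Bayes--Nash equilibrium of $M(F,\eps)$. In every Bayesian CCE, almost surely, all reported liquid vectors are the true ones, all players are served, and the main stage runs $F_\mu$. No player is ever charged more than her reported liquid value for what she receives.
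\end{theorem}

\begin{proof}
The bid of player $i$ affects neither whether she is served nor which $F_\nu$ serves her. Her truthful bid therefore maximizes her utility in the main stage, whatever the others bid. With Lemma~\ref{lem:test}(a), this proves the first statement.

The truthful bid always gives non-negative utility, so utilities in a Bayesian CCE are almost surely finite. Whenever they are,
$$u_i(\text{truthful bid},\bb_{-i})-u_i(\bb)\ge\frac\eps n\,(T_i^*-T_i).$$
Thus Lemma~\ref{lem:test}(b) applies and gives the second statement. The third holds in both stages by construction.
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge3$ and $\eps\in(0,1)$ there is a prior-free position mechanism, not exhaustive, with the following properties.
\begin{enumerate}
\item[(a)] Truthful bidding is always an equilibrium, and a truthful player never pays more than her liquid value.
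\item[(b)] Under full information, every CCE has liquid welfare and expected revenue at least $(1-\eps)\OPT$.
\item[(c)] Under every product prior with finite means, every Bayesian CCE satisfies
$$\LW\ge(1-\eps)^2\max\{\FIX,\OPT/2\}.$$
\end{enumerate}
A mechanism with properties (a) and (b) exists for every allocation problem with $n\ge3$ players.
\end{theorem}

\begin{proof}
Let $\OPT(\nu)$ and $\FIX(\nu)$ be the two benchmarks when the liquid vectors are drawn independently from $\nu_1,\dots,\nu_n$. Choose an allocation $\sigma^\nu$ that attains $\FIX(\nu)$, breaking ties in a fixed order. The mechanism $O_\nu$ offers each player $i$ her bundle $\sigma_i^\nu$, if she has one. The price is the essential infimum of her liquid value for that bundle under $\nu_i$, and she buys if her reported liquid value is at least the price. This mechanism is truthful.

When the reported liquid vectors are the true ones, all offers of $O_\mu$ are almost surely accepted, so its liquid welfare is $\FIX$. Under full information its revenue is $\OPT$. Theorem~\ref{thm:reduction} with $F_\nu=O_\nu$ gives (a) and (b) for every allocation problem.

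For position auctions, let $F_\nu=O_\nu$ if $\FIX(\nu)\ge\OPT(\nu)/2$. This case includes full information, so (b) still holds. Otherwise let $F_\nu$ be the truthful mechanism of Lemma~\ref{lem:asc} with increment $\delta=\eps\,\OPT(\nu)/n$. Its guarantee depends only on the reported liquid vectors. In either case, the main stage has expected liquid welfare at least $(1-\eps)\max\{\FIX,\OPT/2\}$ at equilibrium, and (c) follows.
\end{proof}

Part (c) shows that the guarantee degrades gradually with uncertainty. Suppose that each value and each budget ranges over an interval whose endpoints differ by a factor of at most $\rho$. The assignment that is optimal for the lower endpoints shows that $\FIX\ge\OPT/\rho$. The liquid price of anarchy is then at most $\min\{\rho,2\}/(1-\eps)^2$.

Players who learn reach only an approximate CCE, in which forecasts need not agree exactly. Under full information, rounding deals with this. In an {\em $\eta$-CCE}, no fixed bid gains more than $\eta$. The empirical distribution of any sequence of bid profiles with average regret at most $\eta$ is an $\eta$-CCE.

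\begin{proposition}\label{prop:approx}
Consider an allocation problem with $n\ge3$ players and full information, in which the liquid values are known to be at most $1$. For all $\eps,\delta\in(0,1)$ there is a mechanism with a pure equilibrium in which every $\eta$-CCE satisfies $\LW\ge(1-\eps)\OPT-n\delta-K\sqrt\eta$. Here $K$ depends on the game, $\eps$ and $\delta$, but not on $\eta$.
\end{proposition}

\begin{proof}
Use $M(O,\eps)$, allowing only reports with liquid vectors in $[0,1]^X$ and forecasts made of point masses in $[0,1]^X$. At the start of the main stage, draw $U$ uniformly from $[0,\delta)$. Round each number in each forecast down to the grid $U+\delta\mathbb Z$, replacing negative results by zero. The truthful bid is still optimal in the main stage, so truthful bidding is still an equilibrium.

In an $\eta$-CCE we have $\E[T_i^*-T_i]\le n\eta/\eps$. Hence (\ref{eq:final}) holds with right-hand side $n\eta/(\eps\kappa\min_ih_i^2)$. For $x,y\in[0,1]^X$, the identity in (\ref{eq:phi}) gives
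$$\|\phi(x)-\phi(y)\|^2\ge\frac{D(x,y)}2\ge\frac{\|x-y\|_\infty^2}{32m}.$$
So each reported or forecast liquid value has expected distance $O(\sqrt\eta)$ from the true one. Two numbers at distance $d$ are rounded differently with probability at most $d/\delta$. With probability $1-O(\sqrt\eta)$, all these numbers therefore round in the same way as the true values. In that event everyone is served, all offers are accepted, and the allocation is optimal for the rounded values. Its liquid welfare is at least $\OPT-n\delta$.
\end{proof}

\subsection*{Two players and exhaustive mechanisms}
Finally, we show that randomization alone overcomes Theorem~\ref{thm:lower}, with no third player and no empty positions. For the second part we use a theorem of Cembrano {\em et al.}~\cite[Theorem 2]{CFK23}: for $n\ge5$ there is a map $g$ from $n$-tuples of assignments to assignments such that $g(\sigma,\dots,\sigma)=\sigma$ for all $\sigma$, and the position of player $i$ never depends on the $i$-th argument.

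\begin{theorem}\label{thm:two}
For every $n\ge2$ and $\eps\in(0,1)$ there is an exhaustive randomized position mechanism such that every full information game has a pure equilibrium, and every correlated equilibrium has $\LW\ge(1-\eps)\OPT$. For $n\ge5$ there is one for which this bound holds in every CCE.
\end{theorem}

\begin{proof}
If $\alpha_1=\alpha_n$, every assignment is optimal. So assume that $q=1-\alpha_n/\alpha_1>0$.

\paragraph{An exhaustive test.} If the test would give nothing to the tested player $i$, she gets position $n$ for free. If it would sell her a position, the sale takes place with probability $q$, and otherwise she gets position $1$ for free. The other players fill the remaining positions in order of index, for free. Since $(1-q)\alpha_1=\alpha_n$, the expected utility of $i$ is $\alpha_nv_i+qT_i$. When another player is tested, the utility of $i$ does not depend on her bid. Both mechanisms run this test with probability $\eps$, and a main stage otherwise.

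\paragraph{Five or more players.} The main stage outputs $g(\sigma^{z_1},\dots,\sigma^{z_n})$ and charges nothing, where $\sigma^\nu$ is an assignment attaining $\FIX(\nu)$. A player's bid does not affect her utility in this stage. By Lemma~\ref{lem:test}, truthful bidding is an equilibrium, and in every CCE all forecasts equal $\mu$ almost surely. The main stage then outputs the optimal assignment $\sigma^\mu$.

\paragraph{Two or more players.} Each player additionally {\em claims} a set of positions. The main stage goes through the positions from top to bottom. Each goes to the remaining player of smallest index who claims it. If no remaining player claims it, it goes for free to the remaining player of smallest index. The {\em permitted} position of player $i$ is her position in $\sigma^{z_{i-1}}$, and winning it is free. A claim on any other position is {\em improper}. If she wins by an improper claim, she pays one plus the mean of $\ell_i(1)$ under $z_{i-1,i}$.

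Consider a correlated equilibrium. Utilities are finite, since the truthful bid with no claims gives non-negative utility. A player's report and forecast do not affect her utility in the main stage. She can replace them by the truthful ones while keeping her claims, so $\E[T_i^*-T_i]\le0$. By Lemma~\ref{lem:test}(b), almost surely the permitted positions form the optimal assignment $o=\sigma^\mu$. Winning by an improper claim then costs $\ell_i(1)+1$ and gives negative utility.

Suppose that a player drops her improper claims. If she was not winning by one, nothing changes. If she was, her utility in the main stage goes from negative to positive. So almost surely nobody wins by an improper claim. Let $\sigma$ be the assignment of the main stage.

Now let player $i$ deviate by claiming only $o_i$. Nothing changes before position $\min\{\sigma_i,o_i\}$ is reached. If $\sigma_i<o_i$, she still gets $\sigma_i$ for free. Otherwise she is present when $o_i$ is allocated. No remaining player of smaller index claims it, since an improper claim would then have won in the original run. So she wins $o_i$ for free. Her utility in the main stage thus changes from $\alpha_{\sigma_i}v_i$ to $\max\{\alpha_{\sigma_i},\alpha_{o_i}\}v_i$. It follows that $\alpha_{\sigma_i}\ge\alpha_{o_i}$ almost surely for every $i$, and hence $\LW\ge(1-\eps)\OPT$.

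For existence, let every player $i$ bid truthfully and claim only $o_i$. She then gets $o_i$ for free, and she can get a higher position only by an improper claim. By Lemma~\ref{lem:test}(a), she cannot gain in the test either.
\end{proof}

\section{Possible extensions}\label{sec:open}
Under full information, the best liquid price of anarchy of a position mechanism is $2$ without randomization, and is arbitrarily close to $1$ with it.

Under incomplete information some loss is unavoidable for every mechanism in which a player can avoid paying. To see this, take the instance of Theorem~\ref{thm:lower} with $C=1$, and let $v_1$ and $v_2$ be independent and uniform on $\{2,1/\delta\}$. In a Bayes--Nash equilibrium, let $x_i(v)$ be the probability that player $i$ gets the top position when her value is $v$. Both of her types can afford the same bids, so her expected CTR is monotone in her value, and $x_i(2)\le x_i(1/\delta)+\delta$. There is only one top position, so $x_1(2)+x_2(2)\le1+\delta$. Hence $\LW\le3/2+O(n\delta)$, while $\OPT\ge7/4$. The best Bayesian ratio is therefore at least $7/6$, and we do not determine it. By Theorem~\ref{thm:reduction}, for $n\ge3$ one may assume that the prior is known when improving our bound with truthful mechanisms, provided that their guarantee depends only on the reported liquid vectors.

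Our CCE bounds do not cover two players, or exhaustive mechanisms with three or four players. Our bound for approximate equilibria covers only full information. Finally, our randomized mechanisms ask for forecasts and enforce them with very small incentives, and we have considered only unilateral deviations. It would be interesting to know how close to full efficiency one can get with conventional bids, or when players can collude.

\end{document}
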